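# NON-CONVEX REGULARIZED LEAST SQUARES WITH RAMPED MEASUREMENTS: SPARSE RECOVERY AT ANY SIGNAL SIZE, AND BEYOND THE NULL SPACE PROPERTY FOR GRADED SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Gu proved that the generalized gradient method for weakly convex regularized least squares recovers a $K$-sparse signal if the null space constant is below one and the non-convexity of the penalty is below a multiple of the inverse initial distance. We relax both requirements by starting at zero and raising the measurement vector gradually to its full size. Under the same null space assumption, the non-convexity is then limited only by the noise level and the step size. Without noise, every penalty in the class is admissible. For penalties with decaying slope, such as the minimax concave and logarithmic penalties, the null space property can also be dispensed with when the signal has few entries in each octave of magnitude. With at most $k$ entries per octave, $O(K\ln(eN/k)/\ln(eK/k))$ Gaussian measurements suffice to recover all such signals in $\mathbb R^N$ stably. On a fixed unknown support, $(1+o(1))K$ measurements suffice if $k\ln(N/k)=o(K)$.

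***Index Terms***— Sparse recovery, weak convexity, continuation, null space property, convergence analysis.

## 1. INTRODUCTION

Sparse recovery asks for a signal $\mathbf x^*\in\mathbb R^N$ with few significant entries, given $M<N$ measurements

$$\mathbf y=\mathbf A\mathbf x^*+\mathbf e, \tag{1}$$

where $\mathbf e$ is noise. A standard approach is to choose a sparsity-inducing penalty $J$ and minimize

$$G(\mathbf x)=J(\mathbf x)+\lambda\|\mathbf A\mathbf x-\mathbf y\|_2^2 . \tag{2}$$

Non-convex penalties often outperform the $\ell_1$ norm in experiments, but they create local minima. A guarantee must therefore follow the algorithm all the way from its initialization.

Chen and Gu [1] gave such a guarantee for the generalized gradient method

$$\mathbf x(n+1)=\mathbf x(n)-\kappa\nabla G(\mathbf x(n)),\qquad \mathbf x(0)=\mathbf 0. \tag{3}$$

Suppose that $\mathbf x^*$ is $K$-sparse and within distance $M_0$ of $\mathbf x(0)$, that the null space constant $\gamma$ is below one, and that the non-convexity $\eta$ of the penalty satisfies

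$$\eta\le\frac1{M_0}\,\frac{1-\gamma}{5+3\gamma}. \tag{4}$$

Then, for a suitable $\lambda$, the error becomes $O(\kappa)+O(\|\mathbf e\|_2)$.

Both hypotheses keep this result close to convex theory. Under (4), the slope of the penalty at every nonzero entry of $\mathbf x^*$ is at least $3/5$ of its slope at the origin. Moreover, $\gamma$ equals the null space constant of the $\ell_1$ norm [2], so every signal covered is also recovered by $\ell_1$-minimization.

In this paper $\mathbf y$ is replaced in (3) by $s_n\mathbf y$, where $s_n$ increases to one in finitely many steps. The penalty, $\lambda$ and $\kappa$ stay fixed. We prove one convergence theorem under a weighted null space condition, and it has two consequences.

First, when $\gamma<1$, the distance $M_0$ disappears from (4) and the noise level takes its place. Second, when the slope of the penalty decays and the magnitudes of the signal are spread over many octaves, the theorem applies to matrices with $\gamma\ge1$. For this class of signals, the number of Gaussian measurements needed can be smaller by an unbounded factor than $\ell_1$-minimization needs with any matrix.

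## 2. PRELIMINARY

### 2.1. Null Space Constant

Let $\mathcal N(\mathbf A)$, $\|\mathbf A\|_2$ and $\sigma_{\min}(\mathbf A)$ denote the null space, the spectral norm and the smallest nonzero singular value of $\mathbf A\neq\mathbf 0$. The vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes elsewhere.

**Definition 1.** *The null space constant $\gamma=\gamma(J,\mathbf A,K)$ is the least number such that $J(\mathbf z_S)\le\gamma J(\mathbf z_{S^c})$ whenever $\mathbf z\in\mathcal N(\mathbf A)$ and $\#S\le K$. For a single set $S$, we also put*

$$\zeta(\mathbf A,S)=\min\{\|\mathbf z_{S^c}\|_1:\ \mathbf z\in\mathcal N(\mathbf A),\ \|\mathbf z\|_2=1\}.$$

Note that $\zeta(\mathbf A,S)>0$ as soon as the columns indexed by $S$ are linearly independent. In contrast, recovery of all $K$-sparse vectors by $\ell_1$-minimization forces [3, Theorem 10.11]

$$M\ge\frac{\lfloor K/2\rfloor}{\ln 9}\,\ln\frac{N}{2K}. \tag{5}$$

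### 2.2. Weak Convexity

We use the penalties $J(\mathbf x)=\sum_iF(x_i)$ of [1].

**Definition 2.** *A weakly convex sparseness measure is an even function $F\not\equiv0$ with $F(0)=0$ such that $F$ is non-decreasing on $[0,\infty)$, $F(t)/t$ is non-increasing on $(0,\infty)$, and $H(t)=F(t)-\rho t^2$ is convex on $[0,\infty)$ for some $\rho<0$.*

Put $\alpha=\lim_{t\downarrow0}F(t)/t\in(0,\infty)$. The non-convexity is $\eta=-\rho/\alpha$. For the $\ell_1$ norm, any $\eta>0$ may be used.

The generalized gradient set is $\partial F(t)=\partial H(t)+2\rho t$ for $t>0$, with $\partial F(-t)=-\partial F(t)$ and $\partial F(0)=\{0\}$. We write $f(t)$ for any of its elements and $\nabla J(\mathbf x)=(f(x_i))_i$. The relative slope is

$$w(t)=\max\{|g|:g\in\partial F(t)\}/\alpha .$$

### 2.3. Gaussian Matrices

**Proposition 1.** *Let $\boldsymbol\Gamma$ be a $p\times d$ matrix and $\boldsymbol\xi\in\mathbb R^d$ a vector, both with independent standard normal entries, and let $t>0$.*

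1) *(Gordon's theorem [3, Theorem 9.21].) If $\Omega$ is a closed subset of the unit sphere and $\sqrt{p-1}\ge\mathbb E\sup_{\mathbf z\in\Omega}\boldsymbol\xi^{\mathrm T}\mathbf z+t$, then $\mathcal N(\boldsymbol\Gamma)$ meets $\Omega$ with probability at most $e^{-t^2/2}$.*

2) *([3, Theorem 9.26].) If $p>d$, each of the events $\|\boldsymbol\Gamma\|_2>\sqrt p+\sqrt d+t$ and $\sigma_{\min}(\boldsymbol\Gamma)<\sqrt p-\sqrt d-t$ has probability at most $e^{-t^2/2}$.*

3) *([4, Proposition A.3].) If $p\ge d\ge2$, then $\mathbb P\{\sigma_{\min}(\boldsymbol\Gamma)\le t\}\le\big(et\sqrt p/(p-d+1)\big)^{p-d+1}$.*

## 3. MAIN CONTRIBUTION

We first introduce a null space condition in which each entry of the signal is weighted by the slope of the penalty. We then prove convergence under this condition (Theorem 1). Finally, we verify the condition in cases where the null space property fails (Theorems 2 and 3).

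### 3.1. Sparsity-inducing Penalty and Weighted Null Space Condition

The first estimate below is suited to large entries $v$ of the signal, and the second to small ones.

**Lemma 1.** *A weakly convex sparseness measure satisfies $w\le1$, and for all $u,v\in\mathbb R$,*

$$u f(v+u)\ge\alpha\left(-w(v)|u|-2\eta u^2\right), \tag{6}$$

$$u f(v+u)\ge\alpha\left(|u|-2|v|-2\eta u^2\right). \tag{7}$$

*Proof.* See Section 4.1. □

**Definition 3.** *The triple $(J,\mathbf A,\mathbf x^*)$ has margin $\mu>0$ and defect $b\ge0$ if for every $s\in(0,1]$ there is an index set $T_s$ such that*

$$\|\mathbf z_{T_s^c}\|_1-\sum_{i\in T_s}w(sx_i^*)|z_i|\ge\mu\|\mathbf z\|_2\quad\text{for all }\mathbf z\in\mathcal N(\mathbf A), \tag{8}$$

*and $b_s:=s\|\mathbf x^*_{T_s^c}\|_1\le b$.*

The sets $T_s$ are used only in the analysis. Since $\mathcal N(\mathbf A)\ne\{\mathbf 0\}$, we always have $\mu\le\sqrt N$.

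### 3.2. Convergence Analysis of the Ramped Generalized Gradient Method

Write $\nabla G_s(\mathbf x)=\nabla J(\mathbf x)+2\lambda\mathbf A^{\mathrm T}(\mathbf A\mathbf x-s\mathbf y)$. The ramped method is

$$\mathbf x(n+1)=q_n\big(\mathbf x(n)-\kappa\nabla G_{s_n}(\mathbf x(n))\big),\qquad\mathbf x(0)=\mathbf 0. \tag{9}$$

Given any positive bound $M_0\ge\|\mathbf x^*\|_2$, we allow either of two schedules, with an integer $n_0\ge1$.

- **Linear ramp:** $s_n=\min\{1,(n+1)/n_0\}$ and $q_n=1$, where $n_0\ge6M_0/(\kappa\alpha\mu)$.
- **Geometric ramp:** $s_n=\min\{1,q^{n-n_0}\}$ and $q_n=s_{n+1}/s_n$, where $q=1+2\kappa\alpha\eta/3$ and $q^{n_0}\ge4\eta M_0/\mu$.

The linear ramp changes nothing in (3) except the data. The geometric ramp also rescales the iterate, and its length is only logarithmic in $M_0$. For $n\ge n_0$, both perform exactly the update (3).

Fix $\varepsilon>0$ with $\|\mathbf e\|_2\le\varepsilon$, and set

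$$\tau=\frac{\sqrt N+\mu}{\sigma_{\min}(\mathbf A)},\qquad\lambda=\frac{\alpha\tau}{2\varepsilon},\qquad0<\kappa\le\frac1{4\lambda\|\mathbf A\|_2^2},\qquad E=\tau\varepsilon+\kappa\alpha N. \tag{10}$$

Because $\tau^2\|\mathbf A\|_2^2\ge N$, these choices give $E\le3\tau\varepsilon/2$. Put

$$R=\frac{\mu}{4\eta},\qquad\delta_s=\frac{4b_s+2E}{\mu}.$$

**Lemma 2.** *Let $(J,\mathbf A,\mathbf x^*)$ have margin $\mu$. For all $s\in(0,1]$ and $\mathbf x\in\mathbb R^N$, the vector $\mathbf u=\mathbf x-s\mathbf x^*$ satisfies*

$$\mathbf u^{\mathrm T}\nabla J(\mathbf x)\ge\alpha\left(\mu\|\mathbf u\|_2-2\eta\|\mathbf u\|_2^2-2b_s-\tau\|\mathbf A\mathbf u\|_2\right). \tag{11}$$

*Proof.* See Section 4.2. □

The large entries of the signal do not appear on the right side of (11). Consequently, every point of the segment from $\mathbf 0$ to $\mathbf x^*$ attracts a ball of the same radius $R$.

**Lemma 3.** *Let $(J,\mathbf A,\mathbf x^*)$ have margin $\mu$ and defect $b$. Assume (10) and*

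$$\eta\,(2b+E)\le\mu^2/12. \tag{12}$$

*If $s\in(0,1]$ and $D=\|\mathbf x-s\mathbf x^*\|_2\le R$, then $\mathbf x^+=\mathbf x-\kappa\nabla G_s(\mathbf x)$ satisfies*

$$\|\mathbf x^+-s\mathbf x^*\|_2\le\delta_s+(1-2\kappa\alpha\eta)(D-\delta_s)_+\le R-\kappa\alpha\mu/6. \tag{13}$$

*Moreover, $\delta_s\le 2R/3$ and $2\kappa\alpha\eta\le1/3$.*

*Proof.* See Section 4.3. □

Each step thus leaves a slack of $\kappa\alpha\mu/6$, which the ramp uses to move the center of the ball.

**Theorem 1.** *(Convergence of the ramped method) Let $J$ be formed by a weakly convex sparseness measure, and let $(J,\mathbf A,\mathbf x^*)$ have margin $\mu$ and defect $b$. Assume $\|\mathbf e\|_2\le\varepsilon$, (10) and (12). Then, with either ramp and for all $n\ge n_0$,*

$$\|\mathbf x(n)-\mathbf x^*\|_2\le\delta_1+(R-\delta_1)(1-2\kappa\alpha\eta)^{n-n_0}, \tag{14}$$

*where*

$$\delta_1=\frac{2\tau\varepsilon+2\alpha N\kappa+4\|\mathbf x^*_{T_1^c}\|_1}{\mu}.$$

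*Proof.* See Section 4.4. □

We first specialize to the hypothesis of [1]. Let $\sigma_K(\mathbf x^*)$ be the $\ell_1$ distance from $\mathbf x^*$ to the set of $K$-sparse vectors.

**Corollary 1.** *If $\gamma=\gamma(J,\mathbf A,K)<1$, then every $\mathbf x^*\in\mathbb R^N$ has margin $\mu=(1-\gamma)/(1+\gamma)$ and defect $b=b_1=\sigma_K(\mathbf x^*)$. In particular, if $\mathbf x^*$ is $K$-sparse, (10) holds and*

$$\eta\le\frac{\mu^2}{12(\tau\varepsilon+\kappa\alpha N)}, \tag{15}$$

*then the ramped method satisfies $\limsup_n\|\mathbf x(n)-\mathbf x^*\|_2\le2(\tau\varepsilon+\kappa\alpha N)/\mu$.*

*Proof.* See Section 4.4. □

When $\mathbf e=\mathbf 0$, we may take $\varepsilon$ as small as we wish. Every weakly convex sparseness measure then recovers every $K$-sparse signal to any prescribed accuracy.

With noise, (15) is weaker than (4) in the following sense. The noise term in [1] is $3C_2\|\mathbf e\|_2$ with a constant $C_2\ge\tau/\mu$, and that bound is informative only if $3C_2\|\mathbf e\|_2<M_0$. In this case (4) gives

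$$\eta\tau\|\mathbf e\|_2<\frac\mu3\,\frac{1-\gamma}{5+3\gamma}\le\frac{\mu^2}{12}.$$

Hence (15) holds for $\varepsilon=\|\mathbf e\|_2$ and small $\kappa$, and our noise term is at most $2C_2\|\mathbf e\|_2$.

A better analysis of (3) could not give Corollary 1, because that iteration does fail on large signals.

**Proposition 2.** *Let $F$ be constant on some interval $[t_1,\infty)$. Suppose that $\bar{\mathbf x}$ has a zero entry and that $\mathbf p=\mathbf A^\dagger\mathbf A\bar{\mathbf x}$ has none. For each $\lambda_0>0$ there is $B_0$ with the following property. If $B\ge B_0$, $\mathbf y=\mathbf A(B\bar{\mathbf x})$, $\lambda\ge\lambda_0$ and $0<\kappa\le1/(4\lambda\|\mathbf A\|_2^2)$, then the iterates of (3) satisfy*

$$\|\mathbf x(n)-B\bar{\mathbf x}\|_2\ge B\|\bar{\mathbf x}-\mathbf p\|_2/2>0\quad\text{for all }n.$$

*Proof.* See Section 4.5. □

For a fixed nonzero sparse $\bar{\mathbf x}$ and Gaussian $\mathbf A$, the hypothesis on $\mathbf p$ holds almost surely.

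### 3.3. Recovery beyond the Null Space Property

At level $s$, entries of $s\mathbf x^*$ far above $1/\eta$ have small weights in (8), while entries far below $1/\eta$ contribute little to the defect. Only entries near $1/\eta$ are costly. This motivates the next definition.

**Definition 4.** *A vector is $k$-graded if, for every $t>0$, at most $k$ of its entries have magnitude in $(t,2t]$. The decay constant of $F$ is*

$$\omega=\sum_{j\ge0}\ \sup_{2\eta t>2^j}w(t)^2 .$$

The constant $\omega$ is unchanged by the rescaling $F(t)\mapsto F(\beta t)$, which multiplies $\eta$ by $\beta$. It is finite whenever the slope decays at least like a negative power of $t$. Three standard examples are as follows.

| Penalty | $F(t)$ for $t\ge0$ | $w(t)$ for $t>0$ |
|---|---|---|
| Minimax concave | $\int_0^t(1-2\eta v)_+\,dv$ | $(1-2\eta t)_+$ |
| Exponential | $1-e^{-2\eta t}$ | $e^{-2\eta t}$ |
| Logarithmic | $\ln(1+2\eta t)$ | $1/(1+2\eta t)$ |

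Each has $\omega\le\sum_{j\ge0}(1+2^j)^{-2}<1$.

**Theorem 2.** *(Recovery of graded signals) Let $\omega<\infty$, let $\mathbf x^*$ be $k$-graded with $k\ge1$, and let $S$ contain every index with $|x_i^*|>1/(2\eta)$. Suppose that $\mu$ satisfies*

$$7\sqrt k\le\mu\le\zeta(\mathbf A,S)-\sqrt{\omega k}. \tag{16}$$

*If $\|\mathbf e\|_2\le\varepsilon$, (10) holds and $\eta E\le\mu^2/24$, then the ramped method satisfies (14), with*

$$\|\mathbf x^*_{T_1^c}\|_1=\sum_{|x_i^*|\le1/(2\eta)}|x_i^*|\le k/\eta. \tag{17}$$

*Proof.* See Section 4.6. □

Nothing is assumed about $\gamma$. The term (17) vanishes for a sufficiently non-convex penalty. When $\omega\le1$, condition (16) can be met as soon as $\zeta(\mathbf A,S)\ge8\sqrt k$. The next theorem shows how many Gaussian measurements suffice for this.

**Theorem 3.** *(Number of measurements) Let $\mathbf A$ have independent $\mathcal N(0,1/M)$ entries, and let $1\le k\le K\le M<N$.*

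1) *Fix $S$ with $\#S\le K$, and let $t>0$. If $64k\le N$ and*

$$\sqrt{M-1}\ge\sqrt K+14\sqrt{k\ln(N/k)}+t, \tag{18}$$

*then $\zeta(\mathbf A,S)\ge8\sqrt k$ with probability at least $1-e^{-t^2/2}$.*

2) *There is an absolute constant $C$ such that, if*

$$M\ge CK\,\frac{\ln(eN/k)}{\ln(eK/k)}, \tag{19}$$

*then with probability at least $1-2e^{-M/2}$ we have $\zeta(\mathbf A,S)\ge8\sqrt k$ for all $S$ with $\#S\le K$ simultaneously.*

*Proof.* See Section 4.7. □

**Corollary 2.** *In the setting of Theorem 3, let $N\ge2M$. Given $\varepsilon,M_0>0$, take $\mu=7\sqrt k$, a penalty with $\omega\le1$ scaled so that $\eta=\mu^2/(36\tau\varepsilon)$, the largest $\kappa$ in (10), and the shortest geometric ramp. Outside the exceptional event of Theorem 3 and a further event of probability at most $2e^{-N/200}$,*

$$\|\mathbf x(n)-\mathbf x^*\|_2\le14\sqrt{M/k}\;\varepsilon\quad\text{for all }n\ge n_0,\qquad n_0=O\Big(\frac Nk\ln\Big(2+\frac{M_0}\varepsilon\Big)\Big).$$

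*This holds simultaneously for all $\|\mathbf e\|_2\le\varepsilon$ and all $k$-graded $\mathbf x^*$ with $\|\mathbf x^*\|_2\le M_0$ that are supported in $S$ (under (18)) or $K$-sparse (under (19)).*

*Proof.* See Section 4.8. □

The algorithm does not use $S$. Three regimes are worth recording.

- If $k\ln(N/k)=o(K)$, then (18) allows $M=(1+o(1))K$. No method can identify all $k$-graded signals on a support of size $K$ from fewer than $K$ linear measurements, since they contain an open subset of $\mathbb R^K$.
- If $k$ is of order $K/\ln N$, which is compatible with a dynamic range polynomial in $N$, then (18) allows $M=O(K)$.
- If $N\le K^{a}$ and $k\le K^{1-c}$ for fixed $a,c>0$, then (19) allows $M=O(K)$ uniformly over all supports.

Grading does not help $\ell_1$-minimization to recover exactly. Its success depends only on the support and the signs, and every sign pattern is carried by a $1$-graded vector. To recover the class in the last regime it therefore needs (5), whatever the matrix. For $N=K^2$, this is of order $K\ln K$ measurements instead of $K$.

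### 3.4. Discussion

The closest works are [1] and its constrained counterpart [2], which was extended to impulsive noise in [5]. We take from [1, 2] the class of penalties and the decomposition of the error along $\mathcal N(\mathbf A)$. The recursion in Lemma 3 is of the type used for sharp weakly convex functions by Davis et al. [6]. Their result also requires an initialization within a distance inversely proportional to the non-convexity.

Continuation is an old idea. After the substitution $\mathbf x\mapsto\mathbf x/s$, the ramp is a form of graduated non-convexity [7], used for sparse recovery in [8, 9]. Guarantees for non-convex penalties are available under restricted strong convexity, sparse eigenvalue or restricted eigenvalue conditions [10–12], and recently for $\ell_{1\text{-}2}$ continuation under restricted isometry [13]. These are conditions of the kind that also guarantee $\ell_1$ recovery.

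When $\gamma<1$, a restriction comparable to (15) could also be obtained by solving a convex problem first and then applying [1], in the spirit of [14]. That argument does not give Theorem 2 or Corollary 2, which apply when $\gamma\ge1$.

Exempting large entries from the penalty is known to weaken the null space condition. This is the idea behind the truncated null space property of Wang and Yin [15], whose support detection method targets fast-decaying signals. Reweighting is also known to improve the $\ell_1$ threshold for certain amplitude distributions [16].

For orthogonal matching pursuit, Wen, Zhang and Yu [17] proved a bound of the same form as (18) for one fixed, strongly decaying signal without noise. Here (18) covers all graded amplitudes on the support and all bounded noise vectors at once. We know of no earlier counterpart of the uniform bound (19) for a gradient method on (2). Its proof uses the block decomposition of [18], with restricted singular values that are allowed to be very small.

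## 4. PROOF

### 4.1. Proof of Lemma 1

*Proof.* Let $t>0$. Every $f(t)$ lies between the one-sided derivatives of $F$ at $t$. Since $F$ is non-decreasing and $F(t)/t$ is non-increasing, $0\le f(t)\le F(t)/t\le\alpha$. Since $H$ is convex with right derivative $\alpha$ at zero, $f(t)-2\rho t\ge\alpha$. Thus

$$\alpha(1-2\eta t)_+\le f(t)\le\alpha\qquad(t>0). \tag{20}$$

The function $t\mapsto H(|t|)$ is convex on $\mathbb R$, and $f(t)-2\rho t$ is a subgradient of it at every $t$, including zero. Monotonicity of subgradients gives $u\,(f(v+u)-f(v))\ge-2\alpha\eta u^2$, which implies (6).

For (7), first suppose $|u|\le|v|$. Then $uf(v+u)\ge-\alpha|u|\ge\alpha(|u|-2|v|)$.

If $|u|>|v|$, then $v+u$ has the sign of $u$, and (20) gives

$$uf(v+u)\ge\alpha|u|\,(1-2\eta|u|-2\eta|v|)_+ .$$

When $2\eta|u|\ge1$, this suffices because the right side of (7) is non-positive. When $2\eta|u|<1$, the last expression is at least $\alpha(|u|-2\eta u^2-|v|)$. □

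### 4.2. Proof of Lemma 2

*Proof.* Let $\Phi(\mathbf z)$ denote the left side of (8), now for arbitrary $\mathbf z\in\mathbb R^N$. Apply (6) on $T_s$ and (7) on $T_s^c$, with $v=sx_i^*$. Summing gives

$$\mathbf u^{\mathrm T}\nabla J(\mathbf x)\ge\alpha\left(\Phi(\mathbf u)-2b_s-2\eta\|\mathbf u\|_2^2\right).$$

Write $\mathbf u=\mathbf z+\mathbf z^\perp$ with $\mathbf z\in\mathcal N(\mathbf A)$ and $\mathbf z^\perp\perp\mathcal N(\mathbf A)$. Since $w\le1$, the function $\Phi$ is $\sqrt N$-Lipschitz in the Euclidean norm. Therefore

$$\Phi(\mathbf u)\ge\mu\|\mathbf z\|_2-\sqrt N\|\mathbf z^\perp\|_2\ge\mu\|\mathbf u\|_2-(\sqrt N+\mu)\|\mathbf z^\perp\|_2 .$$

The bound $\|\mathbf z^\perp\|_2\le\|\mathbf A\mathbf u\|_2/\sigma_{\min}(\mathbf A)$ now yields (11). □

### 4.3. Proof of Lemma 3

*Proof.* Put $h=\kappa\alpha\mu/2$, so that $h/R=2\kappa\alpha\eta$. From $\mu^2\le N$ and (12),

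$$2h\le2\kappa\alpha N/\mu\le\delta_s\le\mu/(6\eta)=2R/3. \tag{21}$$

This proves the last two assertions.

Let $\mathbf u=\mathbf x-s\mathbf x^*$ and $\mathbf r=\mathbf A\mathbf x-s\mathbf y=\mathbf A\mathbf u-s\mathbf e$. Then

$$2(\mathbf A\mathbf u)^{\mathrm T}\mathbf r=\|\mathbf A\mathbf u\|_2^2+\|\mathbf r\|_2^2-s^2\|\mathbf e\|_2^2 .$$

Since $D\le R$, we have $\mu D-2\eta D^2\ge\mu D/2$. By the choice of $\lambda$,

$$\lambda\|\mathbf A\mathbf u\|_2^2-\alpha\tau\|\mathbf A\mathbf u\|_2-\lambda\varepsilon^2\ge-\frac{\alpha^2\tau^2}{4\lambda}-\lambda\varepsilon^2=-\alpha\tau\varepsilon .$$

Combining these facts with Lemma 2 gives

$$\mathbf u^{\mathrm T}\nabla G_s(\mathbf x)\ge\alpha(\mu D/2-2b_s-\tau\varepsilon)+\lambda\|\mathbf r\|_2^2 .$$

The bound on $\kappa$ gives

$$\kappa^2\|\nabla G_s(\mathbf x)\|_2^2\le2\kappa^2\alpha^2N+8\kappa^2\lambda^2\|\mathbf A\|_2^2\|\mathbf r\|_2^2\le2\kappa^2\alpha^2N+2\kappa\lambda\|\mathbf r\|_2^2 .$$

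When $\|\mathbf u-\kappa\nabla G_s(\mathbf x)\|_2^2$ is expanded, the residual terms cancel, and we obtain

$$\|\mathbf x^+-s\mathbf x^*\|_2^2\le D^2-2h(D-\delta_s). \tag{22}$$

The right side of (22) is convex in $D$. Its values at $0$ and $\delta_s$ are $2h\delta_s\le\delta_s^2$ and $\delta_s^2$. Hence it is at most $\delta_s^2$ when $D\le\delta_s$. When $\delta_s<D\le R$, its square root is at most

$$D-h(D-\delta_s)/D\le\delta_s+(1-h/R)(D-\delta_s).$$

This proves the first inequality in (13). The resulting bound is largest at $D=R$, where it equals $R-h(R-\delta_s)/R\le R-h/3$ by (21). □

### 4.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We show by induction that $D_n=\|\mathbf x(n)-s_n\mathbf x^*\|_2\le R$ for all $n$. Keep the notation $h=\kappa\alpha\mu/2$.

For the linear ramp, $D_0\le M_0/n_0\le h/3\le R$. If $D_n\le R$, Lemma 3 gives

$$D_{n+1}\le R-h/3+(s_{n+1}-s_n)M_0\le R .$$

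For the geometric ramp, $D_0\le q^{-n_0}M_0\le R$. Also $1\le q_n\le q=1+h/(3R)$, and

$$\mathbf x(n+1)-s_{n+1}\mathbf x^*=q_n\big(\mathbf x(n)-\kappa\nabla G_{s_n}(\mathbf x(n))-s_n\mathbf x^*\big).$$

Hence $D_n\le R$ implies $D_{n+1}\le(1+h/(3R))(R-h/3)\le R$.

For $n\ge n_0$ we have $s_n=q_n=1$, and Lemma 3 gives

$$(D_{n+1}-\delta_1)_+\le(1-2\kappa\alpha\eta)(D_n-\delta_1)_+ .$$

Iterating from $D_{n_0}\le R$ proves (14). □

*Proof of Corollary 1.* For every $s$, let $T_s=T$ index $K$ entries of $\mathbf x^*$ of largest magnitude. Then $b_s=s\,\sigma_K(\mathbf x^*)$.

Let $\mathbf z\in\mathcal N(\mathbf A)$. Apply Definition 1 to $t\mathbf z$, divide by $\alpha t$, and let $t\downarrow0$. This gives $\|\mathbf z_T\|_1\le\gamma\|\mathbf z_{T^c}\|_1$. Since $w\le1$, the left side of (8) is at least

$$\|\mathbf z_{T^c}\|_1-\|\mathbf z_T\|_1\ge\frac{1-\gamma}{1+\gamma}\|\mathbf z\|_1\ge\mu\|\mathbf z\|_2 .$$

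The last assertion is Theorem 1 with $b=0$. □

### 4.5. Proof of Proposition 2

*Proof.* Let $\sigma=\sigma_{\min}(\mathbf A)$, $p_0=\min_i|p_i|>0$ and $\mathbf d(n)=\mathbf x(n)-B\mathbf p$. Then

$$\mathbf d(n+1)=(\mathbf I-2\kappa\lambda\mathbf A^{\mathrm T}\mathbf A)\,\mathbf d(n)-\kappa\nabla J(\mathbf x(n)).$$

The matrix here has norm at most one, and $\mathbf d(0)=-B\mathbf p$ lies in the row space of $\mathbf A$. Hence

$$\|\mathbf d(n)\|_2\le B\|\mathbf p\|_2\,e^{-2\lambda_0\sigma^2n\kappa}+n\kappa\alpha\sqrt N .$$

Put $\theta=\ln(4\|\mathbf p\|_2/p_0)/(2\lambda_0\sigma^2)$ and $n_1=\lceil\theta/\kappa\rceil$. Then

$$n_1\kappa\alpha\sqrt N\le V:=\alpha\sqrt N\left(\theta+\frac1{4\lambda_0\|\mathbf A\|_2^2}\right),$$

and $V$ is independent of $B$, $\lambda$ and $\kappa$.

Suppose $Bp_0>\max\{4V,2t_1\}$. Then $\|\mathbf d(n_1)\|_2\le Bp_0/2$, so every entry of $\mathbf x(n_1)$ exceeds $t_1$ in magnitude. Thus $\nabla J(\mathbf x(n_1))=\mathbf 0$, and the next step does not increase $\|\mathbf d\|_2$. By induction, $\nabla J(\mathbf x(n))=\mathbf 0$ for all $n\ge n_1$.

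Only $\nabla J$ changes the component of $\mathbf x(n)$ in $\mathcal N(\mathbf A)$, so this component always has norm at most $V$. The corresponding component of $B\bar{\mathbf x}$ is $B(\bar{\mathbf x}-\mathbf p)\ne\mathbf 0$. The claim follows once $B\|\bar{\mathbf x}-\mathbf p\|_2\ge2V$. □

### 4.6. Proof of Theorem 2

*Proof.* Let $T_s=\{i:2\eta s|x_i^*|>1\}$, which is contained in $S$. The vector $2\eta s\mathbf x^*$ is $k$-graded. Summing over the octaves $(2^{-j-1},2^{-j}]$ and $(2^j,2^{j+1}]$, $j\ge0$, gives respectively

$$b_s\le\frac k{2\eta}\sum_{j\ge0}2^{-j}=\frac k\eta,\qquad\sum_{i\in T_s}w(sx_i^*)^2\le\omega k .$$

By the Cauchy–Schwarz inequality and (16), the left side of (8) is at least

$$\|\mathbf z_{S^c}\|_1-\sqrt{\omega k}\,\|\mathbf z\|_2\ge\mu\|\mathbf z\|_2$$

for every $\mathbf z\in\mathcal N(\mathbf A)$. The triple therefore has margin $\mu$ and defect $k/\eta$. Finally,

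$$\eta(2b+E)\le2k+\frac{\mu^2}{24}\le\frac{2\mu^2}{49}+\frac{\mu^2}{24}<\frac{\mu^2}{12},$$

so Theorem 1 applies. □

### 4.7. Proof of Theorem 3

*Proof.* We work with $\boldsymbol\Gamma=\sqrt M\mathbf A$, which has the same null space as $\mathbf A$.

1) Let $a=8\sqrt k$, $\theta=\sqrt{2\ln(N/a^2)}$ and $\Omega=\{\mathbf z:\|\mathbf z\|_2=1,\ \|\mathbf z_{S^c}\|_1\le a\}$. For $\mathbf z\in\Omega$,

$$\boldsymbol\xi^{\mathrm T}\mathbf z\le\|\boldsymbol\xi_S\|_2+\theta a+\Big(\sum_i(|\xi_i|-\theta)_+^2\Big)^{1/2}.$$

With $\varphi$ the standard normal density,

$$\mathbb E(|\xi_i|-\theta)_+^2=2\int_0^\infty v^2\varphi(v+\theta)\,dv\le e^{-\theta^2/2}=a^2/N .$$

By Jensen's inequality and $\theta+1\le\sqrt{3\ln(eN/a^2)}$,

$$\mathbb E\sup_{\mathbf z\in\Omega}\boldsymbol\xi^{\mathrm T}\mathbf z\le\sqrt K+a(\theta+1)\le\sqrt K+14\sqrt{k\ln(N/k)}.$$

By Proposition 1.1), $\mathcal N(\mathbf A)$ misses $\Omega$ with the stated probability, and then $\zeta(\mathbf A,S)\ge a$.

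2) Let $C_0=\lceil64\cdot46^2e\rceil$, $C=12C_0$, $\ell=C_0K$, $d=2\ell$ and $X=(d/M)\ln(eN/d)$. Since $N\ge K$ and $d\ge k$, condition (19) implies

$$M\ge2d,\qquad6X\le\ln(eK/k). \tag{23}$$

There are at most $(eN/d)^d=e^{MX}$ submatrices of $\boldsymbol\Gamma$ with $d$ columns. Put

$$L_-=\tfrac12\sqrt M\,e^{-2X-2},\qquad L_+=3\sqrt M\,e^{X}.$$

By Proposition 1.3) and $M-d+1\ge M/2$, the smallest singular value of a given submatrix is below $L_-$ with probability at most $(e^{-2X-1})^{M/2}=e^{-MX-M/2}$. By Proposition 1.2) with $t=\sqrt{M(1+2X)}$, its largest singular value exceeds $L_+$ with at most the same probability. Hence, with probability at least $1-2e^{-M/2}$,

$$L_-\|\mathbf v\|_2\le\|\boldsymbol\Gamma\mathbf v\|_2\le L_+\|\mathbf v\|_2\quad\text{for all $d$-sparse }\mathbf v. \tag{24}$$

Assume (24) and let $\mathbf z\in\mathcal N(\mathbf A)$. Split the indices, in order of decreasing $|z_i|$, into blocks $I_0,I_1,\dots$ of size $\ell$, the last possibly smaller. Each magnitude in a block is at most the mean magnitude in the preceding block, so

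$$\sum_{j\ge2}\|\mathbf z_{I_j}\|_2\le\|\mathbf z_{I_0^c}\|_1/\sqrt\ell .$$

Since $\boldsymbol\Gamma\mathbf z=\mathbf 0$, (24) gives $L_-\|\mathbf z_{I_0\cup I_1}\|_2\le L_+\sum_{j\ge2}\|\mathbf z_{I_j}\|_2$. Therefore

$$\|\mathbf z\|_2\le\Big(1+\frac{L_+}{L_-}\Big)\frac{\|\mathbf z_{I_0^c}\|_1}{\sqrt\ell}\le46\,e^{3X}\,\frac{\|\mathbf z_{I_0^c}\|_1}{\sqrt\ell}.$$

Every $S$ with $\#S\le K\le\ell$ satisfies $\|\mathbf z_{S^c}\|_1\ge\|\mathbf z_{I_0^c}\|_1$. By (23),

$$\zeta(\mathbf A,S)^2\ge\frac{\ell\,e^{-6X}}{46^2}\ge\frac{C_0k}{46^2e}\ge64k .\qquad\square$$

### 4.8. Proof of Corollary 2

*Proof.* On the event of Theorem 3, condition (16) holds. Also $\eta E\le3\eta\tau\varepsilon/2=\mu^2/24$. Theorem 2 therefore bounds the error by $R=9\tau\varepsilon/\mu$ for all $n\ge n_0$.

Apply Proposition 1.2) to $\sqrt M\mathbf A^{\mathrm T}$ with $t=\sqrt N/10$. Outside an event of probability $2e^{-N/200}$, all singular values of $\mathbf A$ lie between $0.19\sqrt{N/M}$ and $1.81\sqrt{N/M}$. Since $\mu\le\sqrt N$, it follows that

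$$\sqrt M/2\le\tau\le10.6\sqrt M,\qquad\tau\|\mathbf A\|_2\le20\sqrt N .$$

In particular, $R\le14\sqrt{M/k}\,\varepsilon$.

For the largest step size,

$$q-1=\frac{\mu^2}{108\,\tau^2\|\mathbf A\|_2^2}\ge\frac{k}{900N},\qquad\frac{4\eta M_0}\mu=\frac{\mu M_0}{9\tau\varepsilon}\le\frac{2M_0}\varepsilon ,$$

where the last step uses $k\le M$. These two estimates give the bound on $n_0$. □

## 5. CONCLUSION

Ramping the measurements lets the generalized gradient method follow the segment from zero to the signal. Under the null space property, this removes the size of the signal from the restriction on the non-convexity. For graded signals and penalties with decaying slope, it also gives stable recovery from fewer measurements than the null space property permits.

Three limitations remain. The saving in measurements requires a wide dynamic range, since $K$ nonzero $k$-graded entries span a ratio of at least $2^{K/k-1}$. The constants, especially in (19), are large, so the saving is proved only asymptotically, and no simulations are reported. Finally, with noise the non-convexity is still limited by (12), and we do not know the best form of this restriction.

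## 6. REFERENCES

[1] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery using regularized least squares," *ICASSP*, 2014.

[2] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Processing*, 2014; arXiv:1211.7089.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[4] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, 2011; arXiv:0909.4061. The cited estimate is due to Z. Chen and J. Dongarra.

[5] C. Yang, X. Shen, H. Ma, B. Chen, Y. Gu, and H. C. So, "Weakly convex regularized robust sparse recovery methods with theoretical guarantees," *IEEE Trans. Signal Processing*, 2019.

[6] D. Davis, D. Drusvyatskiy, K. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," *J. Optimization Theory and Applications*, 2018; arXiv:1803.02461.

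[7] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[8] H. Mohimani, M. Babaie-Zadeh, and C. Jutten, "A fast approach for overcomplete sparse decomposition based on smoothed $\ell_0$ norm," *IEEE Trans. Signal Processing*, 2009.

[9] J. Trzasko and A. Manduca, "Highly undersampled magnetic resonance image reconstruction via homotopic $\ell_0$-minimization," *IEEE Trans. Medical Imaging*, 2009.

[10] P.-L. Loh and M. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Machine Learning Research*, 2015.

[11] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Annals of Statistics*, 2014.

[12] L. Feng and C.-H. Zhang, "Sorted concave penalized regression," *Annals of Statistics*, 2019; arXiv:1712.09941.

[13] Y. Hu, H. Wang, and X. Yang, "$\ell_{1\text{-}2}$ regularization for sparse optimization: Consistency and global convergence," arXiv:2603.02682, 2026.

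[14] J. Fan, L. Xue, and H. Zou, "Strong oracle optimality of folded concave penalized estimation," *Annals of Statistics*, 2014.

[15] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM J. Imaging Sciences*, 2010.

[16] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Information Theory*, 2015.

[17] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," *IEEE Trans. Signal Processing*, 2020.

[18] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, 2006.
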